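\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Online Network Construction with Ordered Constraints on Graphs with an Excluded Topological Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ordered Constraints and Excluded Topological Minors}
\institute{}
\maketitle

\begin{abstract}
We consider the online problem of building a network with few edges that is consistent with a sequence of ordered connectivity constraints. On $n$ vertices and $r$ constraints, the algorithm of Huang, Janardhanan and Reyzin has competitive ratio $O((\log r+\log n)\log n)$, which deteriorates as constraints accumulate. We give a randomized algorithm that is $O(\log^2 n)$-competitive against an oblivious adversary, for any number of constraints, whenever the constraints can be satisfied by a planar graph or, more generally, by a graph that excludes a fixed topological minor. For bounded treewidth its ratio is $O(\log n)$, which is optimal. The algorithm does not run in polynomial time.

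The order is what makes this possible: with unordered constraints, every randomized algorithm has ratio $\Omega(n^{1/8})$ on planar graphs. Sparsity alone is not enough either: with ordered constraints and any fixed $1/2<\alpha<1$, the ratio is $\Omega(n^{\alpha-1/2})$ on graphs whose $\nu$-vertex subgraphs have treewidth $O(\nu^\alpha)$. These two lower bounds use superpolynomially many constraints.
\end{abstract}

\section{Introduction}

Suppose that a livestock disease moves between neighboring farms. For each outbreak we learn which farms were infected and in what order, but not which farm infected which. We would like to maintain a small network that explains all outbreaks seen so far. Two features of this example motivate our work. The true network is far from arbitrary, since it is drawn on a map. Also, observation never stops, so a guarantee should not weaken with the number of outbreaks.

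Huang, Janardhanan and Reyzin~\cite{HJR} formalized the task as \textbf{Network Construction with Ordered Constraints}. There is a set $V$ of $n\ge2$ vertices. An \textbf{ordered constraint} is a sequence $(v_1,\dots,v_s)$ of $s\ge2$ distinct vertices. A graph on $V$ satisfies it if each $v_i$ with $i\geq 2$ has a neighbor among $v_1,\dots,v_{i-1}$. A graph that satisfies all $r$ constraints of an instance is a \textbf{solution}, and $\OPT$ is the least number of edges in a solution. In the older model of~\cite{KS,AAR}, a constraint is just a set that must induce a connected subgraph. We call this an \textbf{unordered constraint}. An ordered constraint holds exactly when each of its prefixes is connected.

In the \textbf{online} problem the constraints arrive one at a time. The algorithm must satisfy each on arrival, and may only add edges. It is \textbf{$c$-competitive} against an oblivious adversary if, on every sequence fixed in advance, it adds at most $c\cdot\OPT$ edges in expectation. We do not restrict running time. In our upper bounds for a class of graphs we assume only that \emph{some} solution belongs to the class. In our lower bounds the optimal solution does.

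Logarithms are binary. We write $N(W)$ for the set of vertices outside $W$ that have a neighbor in $W$. A graph \textbf{excludes $K_h$ as a topological minor} if it contains no subdivision of $K_h$. Planar graphs, all other proper minor-closed classes, and graphs of bounded degree have this property for some fixed $h$.

\subsection{Past Work}

Unordered constraints go back to Korach and Stern~\cite{KS}. Angluin, Aspnes and Reyzin~\cite{AAR} studied them online, and proved an $\Omega(\sqrt n)$ lower bound against an adaptive adversary as well as tight $\Theta(\log n)$ bounds for stars and paths. Jansson, Levcopoulos and Lingas~\cite{JLL} gave ratios in terms of the size of the largest constraint.

For ordered constraints, Huang et al.~\cite{HJR} proved an upper bound of $O((\log r+\log n)\log n)$ and a lower bound of $\Omega(\log n)$ against an oblivious adversary. They obtained ratios independent of $r$ for two classes: asymptotically $3/2$ for stars and $2$ for paths. For polynomial $r$, their general bound is exponentially smaller than the $O(n^{2/3}\log^{2/3}n)$ bound of~\cite{AAR}. This comparison of upper bounds suggests, but does not prove, that order makes the problem easier.

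With ordered constraints each vertex faces an online hitting set problem, so results on online set cover are relevant. Korman~\cite{Korman} showed that a hitting set instance with optimum $k$ can be served at expected cost $O(k^2\log n)$, however many sets arrive. Running his algorithm at every vertex gives ratio $O(\Delta\log n)$ for maximum degree $\Delta$, and $\widetilde O(\sqrt n)$ in general. We know of no better published bound for planar graphs that is independent of $r$. Doron-Arad and Naor~\cite{DN} recently showed that the quadratic dependence on $k$ is necessary; see also Levin~\cite{Levin}. Our polynomial lower bounds build on the argument of~\cite{DN}.

Finally, Even and Smorodinsky~\cite{ES} studied deterministic online algorithms for hitting connected subgraphs of a \emph{known} graph. On planar graphs the best ratio for that problem is $\Theta(\sqrt n)$.

\subsection{Our results}

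All of our upper bounds are for one randomized algorithm, which knows only $V$. They hold against an oblivious adversary and for any number of ordered constraints.

In Section~\ref{sec:arbitrary} we show that the algorithm spends $O(|W|+(1+|N(W)|^2)\log n)$ edges at a vertex $v$, for every set $W\ni v$ in every solution. Thus the quadratic cost is paid only on the boundary of a region around $v$, and not on the degree of $v$.

In a planar graph one expects the boundary of a region to be about the square root of its size, which would cancel the square. In Section~\ref{sec:minor} we prove that this holds on average over the vertices. The result is a ratio of $O(h^8\log^2n)$ when some solution has no $K_h$ minor. In Section~\ref{sec:top} we obtain our main theorem, a ratio of $O(\log^2 n)$ for every fixed excluded topological minor. We also show that the ratio for bounded treewidth is $\Theta(\log n)$.

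In Section~\ref{sec:sep} we show that the main theorem fails for graphs with slightly larger separators. For each fixed $1/2<\alpha<1$, separators of exponent $\alpha$ allow a lower bound of $\Omega(n^{\alpha-1/2})$.

In Section~\ref{sec:unordered} we prove an $\Omega(n^{1/8})$ lower bound for unordered constraints on planar graphs. So on planar graphs, with $r$ unrestricted, knowing the order does improve the best possible ratio exponentially.

We leave open the gap between $\log n$ and $\log^2n$ for planar graphs, and whether a polylogarithmic ratio independent of $r$ can be achieved efficiently.

\section{The online problem with ordered constraints}

A constraint $(v_1,\dots,v_s)$ makes the \textbf{request} $S=\{v_1,\dots,v_{i-1}\}$ at $v_i$, for each $i\ge2$. We say that $v$ \textbf{buys} $y$ when the edge $\{v,y\}$ is added. To satisfy all constraints, it suffices that every vertex buys a point of every request made at it.

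\subsection{Arbitrary graphs}\label{sec:arbitrary}

\begin{theorem}\label{thm:general}
There is a randomized online algorithm with the following guarantee. Fix a sequence of ordered constraints, and let $V'$ be the set of vertices that occur in it. For every solution $G$ and every choice of sets $W_v\ni v$, the expected number of edges added is
\[
O\Big(\sum_{v\in V'}\big(|W_v|+(1+|N_G(W_v)|^2)\log n\big)\Big).
\]
\end{theorem}

\begin{proof}
Every vertex $v$ runs Algorithm~\ref{alg}. It uses multiplicative weights~\cite{LW} on guesses $X$ for the boundary $N_G(W_v)$. A guess is not discarded when it misses a request. Instead, the request is recorded in a set $L(X)$, and the guess is penalized later for the points of $L(X)$ that were bought by majority vote.

\begin{algorithm}[ht]
\caption{Serving the requests at $v$}\label{alg}
\begin{algorithmic}
\FOR{phases $k=1,2,4,\dots$}
\STATE $B\gets\emptyset$, and $w(X)\gets1$ for all $X\subseteq V\setminus\{v\}$ with $|X|\le k$;
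\FOR{$\lceil5k\log n\rceil$ epochs}
\STATE let $\mu$ be the distribution proportional to $w$;
\STATE draw $X_1,X_2,\dots$ independently from $\mu$;
\STATE $D\gets\emptyset$, and $L(X)\gets\emptyset$ for all $X$;
\WHILE{$|D|<k$}
\STATE wait for the next request $S$ with $S\cap B=\emptyset$;
\STATE $L(X)\gets L(X)\cup S$ for all $X$ with $X\cap S=\emptyset$;
\IF{some $y\in S$ has $\mu\{X:y\in L(X)\}>1/2$}
\STATE (majority step) buy the first such $y$, and add it to $B$ and $D$;
\ELSE
\STATE (sampling step) buy a point of $S\cap X_j$, for the least possible $j$;
\ENDIF
\ENDWHILE
\STATE $w(X)\gets w(X)\big(1-|L(X)\cap D|/(2k)\big)$ for all $X$;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

A request that meets $B$ is already served. In a sampling step, the guesses that miss $S$ have probability at most $1/2$, so $j$ exists almost surely. Hence every request is served. The samples influence only which points are bought in sampling steps. In particular, the phases, the epochs, $\mu$, $B$, $D$ and the sets $L(X)$ are determined by the input.

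We first bound the cost of an epoch. Majority steps buy at most $k$ points. Fix a point $y$ that lies in the request of some sampling step, and let $\mathcal L_y$ be the family $\{X:y\in L(X)\}$ at the last such step of the epoch. This family is not random, and $\mu(\mathcal L_y)\le1/2$. If $y$ is ever bought from $X_j$, then $X_1,\dots,X_{j-1}$ all miss the request being served, which contains $y$. So they all belong to $\mathcal L_y$, and $y\in X_j$. The probability that $y$ is bought in a sampling step is therefore at most
\[
\sum_{j\ge1}2^{-(j-1)}\mu\{X:y\in X\}=2\mu\{X:y\in X\}.
\]
Summing over $y$ gives at most $2k$. So an epoch costs at most $3k$ in expectation, regardless of how many requests it contains.

We next bound the number of epochs. Let $W=W_v$ and $X^*=N_G(W)$. For each request $S$ at $v$, the set $S\cup\{v\}$ is connected in $G$. Thus $S$ either meets $X^*$ or is contained in $W$. Consider a phase with $k\ge|X^*|$ and $k^2\log n\ge|W|$. Throughout this phase $L(X^*)\subseteq W$, and the sets $D$ of its epochs are disjoint. Since $1-x/2\ge2^{-x}$ on $[0,1]$, we always have
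\[
w(X^*)\ge2^{-|W|/k}\ge n^{-k}.
\]
The total weight starts at no more than $n^k$. At the end of an epoch, the mean of $|L(X)\cap D|$ under $\mu$ exceeds $k/2$, so the total weight is multiplied by at most $3/4$. Hence the phase completes at most $2k\log n/\log(4/3)<5k\log n$ epochs, and no later phase is started.

It follows that the last phase has $k^2=O(1+|X^*|^2+|W|/\log n)$. Phase $k$ costs $O(k^2\log n)$ in expectation. Summing over the phases and over $v\in V'$ proves the theorem.
\qed
\end{proof}

\begin{remark}
Taking $W=V$ shows that $k=O(\sqrt{n/\log n})$ in every phase. The algorithm thus keeps at most $2^{O(\sqrt{n\log n})}$ weights per vertex.
\end{remark}

For a vertex $v$ of a graph $G$, define
\[
\varphi_G(v)=\min_{W\ni v}\big(|W|+|N_G(W)|^2\big).
\]
Call $G$ \textbf{$C$-enclosable} if every nonempty set $Z\subseteq V(G)$ contains a vertex $v$ with $\varphi_G(v)\le C|V(G)|/|Z|$.

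\begin{corollary}\label{cor:encl}
If $G$ is a solution and $G[V']$ is $C$-enclosable, then the algorithm adds $O(C\log^2n)\cdot\OPT$ edges in expectation.
\end{corollary}

\begin{proof}
Let $n'=|V'|$, so that $\OPT\ge n'/2$. The edges of $G[V']$ also form a solution. Taking $Z$ to be the $t$ vertices with the largest values of $\varphi_{G[V']}$ shows that the $t$-th largest value is at most $Cn'/t$. These values therefore sum to $O(Cn'\log n)$. Now apply Theorem~\ref{thm:general}.
\qed
\end{proof}

\subsection{Graphs with an excluded minor}\label{sec:minor}

\begin{theorem}\label{thm:minor}
On ordered constraints that have a solution with no $K_h$ minor, the algorithm is $O(h^8\log^2n)$-competitive against an oblivious adversary.
\end{theorem}

By Corollary~\ref{cor:encl}, it suffices to prove Lemma~\ref{lem:minor} below. An ordinary division into regions does not give it, because the separators may contain all of $Z$. We therefore use separators in which the vertices of $Z$ are expensive. For planar graphs the next lemma is due to Djidjev~\cite{Djidjev}. Our proof is that of Alon, Seymour and Thomas~\cite{AST}, with costs inserted.

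\begin{lemma}\label{lem:sep}
Let $G$ have no $K_h$ minor, and give each vertex a cost $c_v>0$. Write $c(A)=\sum_{v\in A}c_v$, $M(A)=\sum_{v\in A}c_v^2$ and $M=M(V(G))$. Then $V(G)$ has a partition $(A,Y,B)$ with no edge between $A$ and $B$, such that $M(A),M(B)\le2M/3$ and $c(Y)\le h^2\sqrt M$.
\end{lemma}

\begin{proof}
Let $\rho=\sqrt M$, and call a set $U$ heavy if $M(U)>M/2$. It suffices to delete a set of cost at most $h^2\rho$ that leaves no heavy component, since the components can then be grouped into $A$ and $B$. We may assume that $G$ has a heavy component.

A \emph{configuration} consists of pairwise disjoint connected sets $U,C_1,\dots,C_k$ and subsets $X_i\subseteq C_i$, such that $U$ is heavy, the $C_i$ are pairwise adjacent, $c(X_i)\le h\rho$ for all $i$, and $N(U)\subseteq\bigcup_iX_i$. The heavy component gives one with $k=0$. Choose a configuration with $|U|$ minimum, and then with $k$ minimum. Let $A_i$ be the set of vertices of $U$ adjacent to $C_i$. Each $A_i$ is nonempty, or else $C_i$ could be dropped. So $G$ has a $K_{k+1}$ minor, and $k\le h-2$.

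We claim that there is a nonempty $Y\subseteq U$ with $c(Y)\le h\rho$ such that either
\begin{itemize}
\item[(a)] $Y$ is connected and meets every $A_i$, or
\item[(b)] no component of $G[U\setminus Y]$ meets every $A_i$.
\end{itemize}
If $k=0$, any single vertex satisfies (a). Otherwise take $k$ copies of $G[U]$. For $2\le i\le k$ and $v\in A_i$, join copies $i-1$ and $i$ of $v$ by an edge. The sources are the vertices of $A_1$ in the first copy, and the sinks are all vertices of the last copy. A path from a source to a sink of cost at most $\rho$ projects to a set satisfying (a).

Suppose there is no such path. Let $d(u)$ be the least cost of a path from a source to $u$, including both ends. For $\theta\in(0,\rho]$, the set $\{u:d(u)-c_u<\theta\le d(u)\}$ meets every path from a source to a sink, at the first vertex with $d(u)\ge\theta$. For uniform $\theta$ its expected cost is at most $kM/\rho=k\rho$. So for some $\theta$ its projection has cost at most $h\rho$ and satisfies (b). This proves the claim.

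If $G[U\setminus Y]$ has no heavy component, then deleting $Y\cup\bigcup_iX_i$ proves the lemma. Suppose it has a heavy component $U_0$. In case (a), setting $C_{k+1}=X_{k+1}=Y$ gives a configuration on the smaller set $U_0$, a contradiction.

In case (b), $U_0$ misses some $A_i$. Let $R\neq\emptyset$ be the union of the components of $G[U\setminus U_0]$ that meet $A_i$. Both $C_i\cup R$ and $U\setminus R$ are connected. The set $U\setminus R$ is heavy and has no neighbor in $C_i$. Its neighbors in $R$ are neighbors of $U_0$, so they lie in $Y$. Replacing $U,C_i,X_i$ by $U\setminus R$, $C_i\cup R$, $Y\cap R$ again contradicts minimality.
\qed
\end{proof}

The next proof is a weighted form of Frederickson's division into regions~\cite{Fred}. Charging the square of a separator to the size of its region is familiar from nested dissection~\cite{LRT}.

\begin{lemma}\label{lem:minor}
Every graph with no $K_h$ minor is $C_h$-enclosable, where $C_h=39(13h^2)^4$.
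\end{lemma}

\begin{proof}
Let $G$ have vertex set $V$ of size $n$, and let $Z\subseteq V$ be nonempty. Put $s=n/|Z|\ge1$ and $\lambda=13h^2$. Give cost $\sqrt s$ to the vertices of $Z$ and cost $1$ to all others. In the notation of Lemma~\ref{lem:sep}, $M(V)\le2s|Z|$. If $M(V)\le3\lambda^2s$, then $W=V$ shows that $\varphi_G(v)\le3\lambda^2s$ for all $v$. So assume otherwise.

A \emph{region} is a pair $(P,Q)$ with $Q\subseteq P\subseteq V$ and $N(P\setminus Q)\subseteq Q$. Its potential is
\[
\Phi(P,Q)=2s\,|Z\cap(P\setminus Q)|+\lambda\sqrt{sM(P)}-M(P)-\sqrt s\,|Q|.
\]
Among the regions with $\Phi\ge0$ and $M(P)>\lambda^2s$, choose one that minimizes $M:=M(P)$. The region $(V,\emptyset)$ shows that such regions exist.

We claim that $M\le3\lambda^2s$. If not, apply Lemma~\ref{lem:sep} to $G[P]$ to get $(A,Y,B)$, and form the regions
\[
(P_1,Q_1)=(A\cup Y,\,(Q\cap A)\cup Y),\qquad(P_2,Q_2)=(B\cup Y,\,(Q\cap B)\cup Y).
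\]
Each of $s|Y\cap Z|$, $M(Y)$ and $\sqrt s\,|Y|$ is at most $\sqrt s\,c(Y)\le h^2\sqrt{sM}$, which is less than $M/3$. Hence $\lambda^2s<M/3\le M(P_i)<M$ for $i=1,2$. Since also $M(P_1)+M(P_2)\ge M$, concavity gives
\[
\sqrt{M(P_1)}+\sqrt{M(P_2)}\ge\big(\sqrt{1/3}+\sqrt{2/3}\big)\sqrt M>1.39\sqrt M.
\]
Therefore
\begin{align*}
&\Phi(P_1,Q_1)+\Phi(P_2,Q_2)-\Phi(P,Q)\\
&\qquad\ge0.39\lambda\sqrt{sM}-2s|Y\cap Z|-M(Y)-2\sqrt s\,|Y|\\
&\qquad\ge(0.39\lambda-5h^2)\sqrt{sM}\ \ge\ 0.
\end{align*}
One of the two new regions has nonnegative potential, which contradicts minimality.

Let $W=P\setminus Q$. Since $M>\lambda^2s$, we have $\lambda\sqrt{sM}<M$. So $\Phi(P,Q)\ge0$ implies
\[
\sqrt s\,|Q|<2s|Z\cap W|\le2M\le6\lambda^2s.
\]
The strict inequality shows that $W$ meets $Z$. Moreover $|W|+|N(W)|^2\le3\lambda^2s+36\lambda^4s\le C_hs$.
\qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:minor} needs the adversary to be oblivious, by the grid example of~\cite{ES}. Take an $\ell\times\ell$ grid and $\ell^2$ further vertices. As long as such a vertex $v$ has fewer than $\ell$ neighbors in the grid, request at $v$ the union of all rows and columns that contain none of them. These requests are connected and nested, so one edge at $v$ serves them all. An adaptive adversary thus forces ratio $\Omega(\sqrt n)$ on planar graphs.
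\end{remark}

\subsection{Graphs with an excluded topological minor}\label{sec:top}

\begin{theorem}\label{thm:top}
Fix $h$. On ordered constraints that have a solution with no subdivision of $K_h$, the algorithm is $O(\log^2n)$-competitive against an oblivious adversary.
\end{theorem}

These graphs include cubic expanders, so they need not have small separators. We use tree decompositions instead. The bag of a node $x$ is denoted by $\beta(x)$. The \emph{adhesion set} of a tree edge $xy$ is $\beta(x)\cap\beta(y)$. The \emph{torso} of $x$ is obtained from $G[\beta(x)]$ by making the adhesion set of each edge at $x$ a clique. We rely on the structure theorem of Grohe and Marx~\cite{GM}:
\begin{quote}
For every $h$ there is an integer $a\ge3$ with the following property. Every graph with no subdivision of $K_h$ has a tree decomposition in which all adhesion sets have size at most $a$, and each torso either has no $K_a$ minor or has at most $a$ vertices of degree greater than $a$.
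\end{quote}
We also need a standard marking argument.

\begin{lemma}\label{lem:mark}
Take a rooted tree decomposition of an $n$-vertex graph with adhesion sets of size at most $a$, and let $\sigma>0$. One can mark at most $2n/\sigma$ nodes so that every vertex outside the marked bags lies in a set $W$ with $|W|\le\sigma$ and $|N(W)|\le2a$.
\end{lemma}

\begin{proof}
Assign each vertex to the highest node whose bag contains it. Repeatedly mark a lowest node whose remaining subtree has more than $\sigma$ assigned vertices, and set that subtree aside. This marks at most $n/\sigma$ nodes. Then mark all lowest common ancestors of marked nodes, which at most doubles their number.

Each component of the unmarked part of the tree now has at most $\sigma$ assigned vertices and at most two marked neighbors. Given a component, let $W$ consist of the vertices that lie in its bags but in no marked bag. They are all assigned to the component. The set $N(W)$ lies in the adhesion sets of the at most two edges that leave the component.
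\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:top}]
By Corollary~\ref{cor:encl}, it suffices to show that an $n$-vertex graph $G$ with no subdivision of $K_h$ is $O(1)$-enclosable. Root a decomposition given by the structure theorem, and let $Z$ be a set of $t\ge1$ vertices. With $C_a$ as in Lemma~\ref{lem:minor}, put
\[
\varepsilon=\frac1{100\,a\,C_a},\qquad\sigma=\frac n{\varepsilon t}.
\]
Apply Lemma~\ref{lem:mark}, which marks $p\le2\varepsilon t$ nodes. If some $v\in Z$ lies in no marked bag, then $\varphi_G(v)\le\sigma+4a^2$ and we are done. So assume that the marked bags cover $Z$.

\smallskip\noindent\emph{Exceptional vertices.}
Call a child $y$ of a marked node \emph{plain} if the subtree rooted at $y$ contains no marked node. Apart from the edges to plain children, at most $2p$ tree edges are incident with marked nodes. Indeed, there are at most $p$ edges to parents, and each non-plain child is determined by any highest marked node in its subtree. Let $F$ be the union of the adhesion sets of these edges. For each marked node whose torso has a $K_a$ minor, add to $F$ the at most $a$ vertices of degree greater than $a$ in that torso. Then $|F|\le3ap\le t/2$.

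If $x$ is marked and $v\in\beta(x)\setminus F$, then every other bag containing $v$ lies in the subtree of a plain child of $x$. In particular, $v$ lies in only one marked bag.

\smallskip\noindent\emph{Lifting sets from a torso.}
For a plain child $y$ of $x$, let $V_y$ be the set of vertices that occur in the subtree of $y$ but not in $\beta(x)$. The sets $V_y$ are pairwise disjoint, and $N(V_y)\subseteq\beta(x)\cap\beta(y)$. For $v\in\beta(x)\setminus F$, let $\omega(v)$ be the sum of $|V_y|$ over the plain children $y$ of $x$ with $v\in\beta(y)$. Then $\sum_v\omega(v)\le an$.

Given $W_0\subseteq\beta(x)\setminus F$, let $W$ be the union of $W_0$ and all $V_y$ such that $y$ is a plain child of $x$ and $\beta(y)$ meets $W_0$. Adhesion sets are cliques of the torso, so
\begin{equation}\label{eq:lift}
|W|\le\sum_{v\in W_0}(1+\omega(v)),\qquad N_G(W)\subseteq N_{\mathrm{torso}(x)}(W_0).
\end{equation}

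\smallskip\noindent\emph{Finding the vertex.}
Suppose that at least $t/4$ vertices of $Z\setminus F$ lie in marked torsos that have a $K_a$ minor. One of them has $\omega(v)\le4an/t$, and its degree in the torso is at most $a$. Taking $W_0=\{v\}$ in~\eqref{eq:lift} gives $\varphi_G(v)\le1+4an/t+a^2$.

Otherwise, a set $Z'$ of at least $t/4$ vertices of $Z\setminus F$ lies in marked torsos with no $K_a$ minor. Take the disjoint union of all such torsos. Attach $\omega(v)$ new leaves to each $v\notin F$, and $\lceil\sigma\rceil$ new leaves to each copy of a vertex of $F$. The resulting graph $G'$ has no $K_a$ minor.

Every occurrence of a vertex in a bag, except its highest, lies in the adhesion set to the parent. So there are at most $|F|+ap\le8a\varepsilon t$ copies of vertices of $F$. Hence $G'$ has at most $n+an+8a\varepsilon t(1+2\sigma)\le19an$ vertices. By Lemma~\ref{lem:minor}, some $v\in Z'$ lies in a set $W'$ with
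\[
|W'|+|N_{G'}(W')|^2\le C_a\frac{19an}{t/4}<\sigma.
\]
All leaves attached to vertices of $W'$ lie in $W'\cup N_{G'}(W')$, which has fewer than $\sigma$ elements. Thus $W'$ contains no copy of a vertex of $F$. Let $W_0$ be the part of $W'$ in the torso that contains $v$. Then $\sum_{u\in W_0}(1+\omega(u))<\sigma$, and the neighbors of $W_0$ in that torso lie in $N_{G'}(W')$. By~\eqref{eq:lift}, $\varphi_G(v)<2\sigma$.

In every case some $v\in Z$ has $\varphi_G(v)=O(n/t)$, as required.
\qed
\end{proof}

In all lower bounds below we fix a deterministic algorithm and draw the input at random, which suffices by Yao's principle. The input is satisfied by a hidden graph $G$. It ends by presenting each edge of $G$ as a constraint of size two, so $G$ is the unique optimal solution. Adding isolated vertices extends each bound to all large $n$.

\begin{theorem}\label{thm:tw}
On ordered constraints that have a solution of treewidth at most $\tau$, where $\tau\ge1$, the algorithm is $O(\tau^2\log n)$-competitive against an oblivious adversary. Every randomized algorithm has ratio $\Omega(\log n)$ even when the optimal solution is a tree.
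\end{theorem}

\begin{proof}
Restrict the solution to $V'$, and let $n'=|V'|$. Given $t$ vertices, apply Lemma~\ref{lem:mark} with $\sigma=(2\tau+3)n'/t$. The marked bags contain fewer than $t$ vertices. So one of the given vertices lies in a set $W$ with $|W|\le\sigma$ and $|N(W)|\le2\tau+2$. Removing such vertices one at a time from the list $V'$, we obtain sets $W_v$ with boundaries of size $O(\tau)$ and total size $O(\tau n'\log n)$. Theorem~\ref{thm:general} gives the upper bound.

The lower bound is the halving argument of~\cite{HJR}, carried out on a path. Take a path with $2^\ell$ vertices, and attach each of $2^\ell$ leaves to an independent uniform vertex of it. For each leaf $v$ in turn, present $(I_0,v),\dots,(I_\ell,v)$. Here $I_i$ is the dyadic interval of length $2^{\ell-i}$ that contains the neighbor of $v$, listed from left to right. Let $a_i\ge1$ be the number of edges from $v$ into $I_i$ after step $i$. Each edge counted by $a_{i-1}$ ends in $I_i$ with probability $1/2$. So the expected number of edges from $v$ to the path is at least
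\[
\E a_0+\sum_{i=1}^{\ell}\Big(\E a_i-\tfrac12\E a_{i-1}\Big)\ge\frac{\ell+1}2,
\]
while $\OPT<2^{\ell+1}$.
\qed
\end{proof}

\subsection{Graphs with larger separators}\label{sec:sep}

\begin{theorem}\label{thm:alpha}
For every $1/2<\alpha<1$ there is a constant $c$ such that the following holds. With arbitrarily many ordered constraints, every randomized algorithm has ratio $\Omega(n^{\alpha-1/2})$ against an oblivious adversary, even when every $\nu$-vertex subgraph of the optimal solution has treewidth at most $c\nu^\alpha$.
\end{theorem}

Such classes have bounded expansion~\cite{DvN}, so Theorem~\ref{thm:top} does not extend to all classes of bounded expansion.

We first isolate a game that we will use again in Section~\ref{sec:unordered}. It is the random halving argument of Doron-Arad and Naor~\cite{DN}, adapted to permutations. For an integer $g\ge1$ put
\[
q=32g,\qquad m=gq=q^2/32,\qquad R=q/2.
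\]
Split $[m]$ into $g$ \textbf{blocks} $J_1,\dots,J_g$ of $q$ consecutive integers. The \textbf{windows} of a permutation $\pi$ of $[m]$ are the sets $\pi(J_b)$. A uniform string $x\in\{0,1\}^R$ is revealed one bit at a time. A string is \textbf{alive} in round $t\in\{0,\dots,R\}$ if it agrees with $x$ in its first $t$ bits.

\begin{lemma}\label{lem:game}
There are permutations $\pi_z$, for $z\in\{0,1\}^R$, with the following property. Let $Y_0\subseteq\dots\subseteq Y_R\subseteq[m]$, where $Y_t$ depends only on the first $t$ bits of $x$ and contains a window of $\pi_z$ for some $z$ alive in round $t$. Then $|Y_R|>m/2$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Choose the permutations independently and uniformly. A fixed set $Y$ of size at most $m/2$ contains a given window with probability at most $2^{-q}$. Since $g\le2^{q/4}$, it contains windows of $q/4$ different strings with probability at most
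\[
(2^R\,g\,2^{-q})^{q/4}\le2^{-q^2/16}=2^{-2m}.
\]
By a union bound, we can fix the permutations so that this happens for no such $Y$.

For each $t<R$, let $z_t$ be the first string alive in round $t$ that has a window in $Y_t$. Given the first $t$ bits of $x$, the strings $z_t$ and $x$ differ in bit $t+1$ with probability $1/2$. So with probability at least $1/2$ this happens for at least $R/2=q/4$ values of $t$. The corresponding strings $z_t$ are distinct, and each has a window in $Y_R$. Hence $|Y_R|>m/2$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:alpha}]
Let $g$ be large and $\ell=\lceil g^{(1-\alpha)/\alpha}\rceil$, so that $\ell^\alpha\ge g^{1-\alpha}$. Let $\Gamma$ be a cubic graph on $[m]$ in which at least $\eta|K|$ edges leave every set $K$ of at most $m/2$ vertices. Such graphs exist for an absolute constant $\eta>0$~\cite{Boll}.

\smallskip\noindent\emph{The hidden graph.}
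Replace each edge of $\Gamma$ by a path of length $\ell^2$, called a \emph{link}. Attach to each $i\in[m]$ a further path, called a \emph{wire}, that consists of $\ell$ consecutive \emph{segments} of length $\ell$. At the far end of its $p$-th segment attach a pendant path of length $\ell$, and call the free end $u_{p,i}$. This much is known to the algorithm.

Finally, for $p\in[\ell]$ and $b\in[g]$, add a \emph{client} $v_{p,b}$ adjacent to the vertices $u_{p,i}$ with $i\in\pi_x(J_b)$. The resulting graph $G$ has $n=\Theta(m\ell^2)=\Theta(g^{2/\alpha})$ vertices and $O(n)$ edges.

\smallskip\noindent\emph{Treewidth.}
Consider a subgraph with $\nu$ vertices. Repeatedly deleting vertices of degree at most one changes its treewidth by $O(1)$. Afterwards each link, segment and pendant path is either wholly present or contributes no edge. So there remain $O(\nu/\ell^2)$ links, $O(\nu/\ell)$ segments and $O(\nu/\ell)$ clients. Delete the ends of the remaining links. Their number is at most a constant times
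\[
\min(m,\nu/\ell^2)\le m^{1-\alpha}(\nu/\ell^2)^\alpha=O(\nu^\alpha).
\]
Now every cycle contains a client. If $\nu\le g\ell$, delete all clients, noting that $\nu/\ell\le g^{1-\alpha}(\nu/\ell)^\alpha\le\nu^\alpha$.

Otherwise let $j=\lceil\sqrt{\nu/(g\ell)}\,\rceil$. For some residue modulo $j$, only $O(\nu/(\ell j))$ remaining segments have an index $p$ with that residue. Delete an interior vertex from each of them. Every component now has at most $jg$ clients, and deleting these leaves a forest. Both $\nu/(\ell j)$ and $jg$ are at most
\[
2g\big(\nu/(g\ell)\big)^{1/2}\le2g\big(\nu/(g\ell)\big)^\alpha\le2\nu^\alpha.
\]
In both cases the treewidth is $O(\nu^\alpha)$.

\smallskip\noindent\emph{The constraints.}
For a connected set $K$ of $\Gamma$, let $B_K$ consist of $K$, its wires and pendant paths, and the links with both ends in $K$. This set is connected in the known graph. In round $t$, for every connected $K$ that meets all windows of all alive strings, and for every client $v$, present $B_K$ in breadth-first order followed by $v$. Since $x$ is always alive, $G$ satisfies these constraints.

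\smallskip\noindent\emph{The cost.}
Let $i\in[m]$ \emph{own} itself, its wire and its pendant paths, and let one end of each link own the interior of that link. All vertices of $B_K$ have owners in $K$. Fix a client $v$, and let $D_t$ be the set of owners of its neighbors in the algorithm's graph after round $t$. If $\Gamma-D_t$ has a component $K$ with more than $m/2$ vertices, put $Y_t=[m]\setminus K$. Otherwise put $Y_t=[m]$.

The sets $Y_t$ increase with $t$. Each contains a window of an alive string, since otherwise $(B_K,v)$ would have been presented and left unsatisfied. By Lemma~\ref{lem:game}, with probability at least $1/2$ all components of $\Gamma-D_R$ have at most $m/2$ vertices. Counting the edges that leave them gives $3|D_R|\ge\eta(m-|D_R|)$.

So each client receives $\Omega(m)$ edges to non-clients in expectation. There are $g\ell$ clients and $\OPT=O(m\ell^2)$. The ratio is therefore $\Omega(g/\ell)=\Omega(n^{\alpha-1/2})$.
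\qed
\end{proof}

\section{The online problem with unordered constraints}\label{sec:unordered}

Without an order, the role of a client can be played by a connected set of vertices. Such sets may cross one another in the plane, so many of them can be attached to the same hidden boundary.

\begin{theorem}\label{thm:unordered}
With arbitrarily many unordered constraints, every randomized algorithm has ratio $\Omega(n^{1/8})$ against an oblivious adversary, even when the optimal solution is planar.
\end{theorem}

\begin{proof}
We use the parameters and permutations of Lemma~\ref{lem:game}, with $g$ large. Let $d=\lfloor\sqrt q\rfloor$ and $\pi=\pi_x$.

\smallskip\noindent\emph{The hidden graph.}
Draw an $m\times m$ grid, called the \emph{main grid}. The vertex in row $i$ and column $j$ is named $(\pi(i),\pi(j))$, so the names $[m]^2$ are known but their positions are not. For each $a\in[g-1]$ and each even $b\in[g]$, open a \emph{slit} by deleting the edges between rows $aq$ and $aq+1$ in the columns of $J_b$.

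Inside each slit draw a new grid with $d$ rows and $dq$ columns, whose names do not depend on $x$. Index its columns by $J_b\times[d]$ in lexicographic order. Join the top vertex of column $(j,f)$ to the vertex of the main grid in row $aq$ and column $j$, which lies directly above the slit. These edges do not cross, so the resulting graph $G$ is planar. It has $n=\Theta(m^2)$ vertices, because $g^2d^2q\le m^2$.

For each slit and each $f\in[d]$, the union of row $f$ of its small grid and the columns $(j,f)$, for $j\in J_b$, is a \emph{client set}. Each client set is connected, and is adjacent to all $q$ main vertices above its slit. Every vertex lies in at most two client sets. There are $\Theta(g^2d)=\Theta(md)$ client sets in all.

\smallskip\noindent\emph{The constraints.}
For $Y\subseteq[m]$ let $B_Y=[m]^2\setminus(Y\times Y)$. In round $t$, present $A\cup B_Y$ for every client set $A$ and every $Y$ that contains no window of any alive string.

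We check that these sets are connected in $G$. Call an index $i$ \emph{free} if $\pi(i)\notin Y$. Then $B_Y$ is the union of the free rows and the free columns. Since $x$ is alive, every block contains a free index. No row is cut by a slit, and neither is any column of $J_1$. So the free rows, together with a free column of $J_1$, form a connected set. Any other vertex of $B_Y$ lies in a free column, and can move along that column to a free row within its own block of rows, without crossing a slit. Thus $B_Y$ is connected. Finally, one of the $q$ main vertices adjacent to $A$ lies in a free column.

\smallskip\noindent\emph{The cost.}
Fix a client set $A$. Let $Y_t$ be the set of all coordinates of the names of the main vertices adjacent to $A$ in the algorithm's graph after round $t$. That graph has no edge between $A$ and $B_{Y_t}$. So $Y_t$ contains a window of an alive string, since otherwise $A\cup B_{Y_t}$ would have been presented and left disconnected.

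By Lemma~\ref{lem:game}, $\E|Y_R|\ge m/4$. Hence at least $m/8$ edges join $A$ to the main grid in expectation. Each such edge is counted for at most two client sets, so the algorithm adds $\Omega(m^2d)$ edges in expectation. Since $\OPT=O(m^2)$, the ratio is $\Omega(d)=\Omega(m^{1/4})=\Omega(n^{1/8})$.
\qed
\end{proof}

\end{document}
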